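# From Zero-Delay to Communication-Aware Schedules on Related Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-preemptive scheduling of precedence-constrained tasks on $m$ related machines with known, machine-dependent communication delays. Su, Ren, Vardi and Wierman bounded the makespan by $O(\log m/\log\log m)\,\mathrm{OPT}^{(i)}$ plus the communication time of a chain, where $\mathrm{OPT}^{(i)}$ is the optimum without delays. Let $C$ be the worst-case communication time of a path in the precedence graph. We show that any zero-delay schedule of length $T_0$ can be converted into a schedule that respects the delays and has length $O((\log\log m)^3)\,T_0+C$. We also show that a factor $\Omega(\log\log m)$ is necessary. Applied to a semidefinite relaxation, the same method computes a schedule of length $O(\sqrt{\log m}\,(\log\log m)^3)\,\mathrm{OPT}^{(i)}+C$ from the instance alone. Both algorithms are randomized and run in expected polynomial time.

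## 1 Introduction

This paper is about scheduling the tasks of a precedence graph on machines of different speeds, when passing a result from one task to the next takes time. The model describes both multiprocessors and the dataflow graphs of machine learning systems.

Without delays, Graham's list scheduling [12] is a $(2-1/m)$-approximation for makespan on identical machines. On related machines, Chudak and Shmoys [8] obtained the ratio $O(\log m)$, and Li [16] improved it to $O(\log m/\log\log m)$.

With delays, Hwang et al. [14] showed that on identical machines one need only add the communication time of a single chain to Graham's bound. Su, Ren, Vardi and Wierman [20] extended this to related machines. Their scheduler, GETF, has a guarantee of the form
$$C_{\max}\le O(\log m/\log\log m)\,\mathrm{OPT}^{(i)}+C .$$

The factor in this bound mixes two costs: finding a good zero-delay schedule, and making it tolerate delays. The second cost is not automatically small. If we keep the order of tasks on each machine and insert the delays, a critical path can jump between unrelated tasks that share a machine. It then collects the delays of many chains.

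**Contributions.** We give a randomized scheduler, Cluster-and-Shift (CAS), and use it to separate the two costs. Here $C$ is the worst-case communication time of a path, as defined in Section 2.

- CAS converts any zero-delay schedule of length $T_0$ into a feasible schedule of length $O((\log\log m)^3)T_0+C$ (Theorem 4.1). As a statement about which schedules exist, this improves the factor of [20] exponentially.
- On some instances every schedule has length $\Omega(\log\log m)\,\mathrm{OPT}^{(i)}+C$ (Proposition 4.3). The best possible factor is therefore $(\log\log m)^{\Theta(1)}$.
- From the instance alone, CAS achieves $O(\sqrt{\log m}\,(\log\log m)^3)\,\mathrm{OPT}^{(i)}+C$ in expected polynomial time (Theorem 4.2). The same factor holds for total weighted completion time, with a constant coefficient on the communication term (Theorem 4.4).

**Related literature.** Li's ratio is the best published one we know of even without delays; see the recent account in [13]. Bazzi and Norouzi-Fard [4] rule out constant ratios under a hypothesis on $k$-partite graphs. Another line of work compares with the optimum that includes delays. It gives polylogarithmic ratios for uniform or additive delays [9, 17, 18] and hardness for general ones [10, 13]. Those guarantees are incomparable with additive bounds such as ours.

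We use several known ideas.

- Assigning tasks to machine groups from a fractional solution comes from [8, 16], and peeling off heavy chains comes from [7].
- Spreading metrics of negative type were used for linear arrangement in [6, 11]. Metric clustering was applied to scheduling in [9].
- Random shifts are standard in job-shop scheduling [15, 19].
- Lemma 5.7 is a variant of the Arora–Rao–Vazirani structure theorem [2] (see also [1]) with the tail bound we need. Its use of the variance of a Gaussian maximum follows the exposition in [3].
- Our choice of scales and our moment estimate are modelled on Whitney decompositions and the John–Nirenberg inequality.
- The lower bound simulates dedicated machines by related ones, as in [4, 10].

## 2 Problem formulation

A job is a directed acyclic graph $(V,E)$. Task $j$ has size $w_j>0$, and edge $(j',j)$ carries $w_{j',j}\ge0$ units of data. We write $j'\prec j$ if there is a directed path from $j'$ to $j$. A *chain* is a set of pairwise comparable tasks. A function $\phi$ on tasks is *monotone* if $j'\prec j$ implies $\phi_{j'}\le\phi_j$.

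There is a set $M$ of $m\ge2$ machines with speeds $1=s_1\ge\dots\ge s_m>0$. We write $s(M')$ for the total speed of $M'\subseteq M$. Task $j$ occupies machine $i$ for an uninterrupted period of length $w_j/s_i$. If $(j',j)\in E$ and these tasks run on $i'$ and $i$, then $j$ starts at least $w_{j',j}/s_{i',i}$ after $j'$ ends. The communication speeds $s_{i',i}\in(0,\infty]$ are arbitrary and, as in [20], may be finite when $i'=i$.

A *zero-delay schedule* respects precedence but ignores communication. We write $\mathrm{OPT}^{(i)}$ and $\mathrm{wOPT}^{(i)}$ for the optimal makespan $C_{\max}$ and the optimal total weighted completion time $\sum_j\omega_jC_j$ of such schedules.

Like GETF, our scheduler confines each task to a group of machines. Let $\bar c_{j',j}$ be $w_{j',j}$ divided by the slowest communication speed from the group of $j'$ to the group of $j$. Define
$$C=\max_{\text{paths }P}\ \sum_{(j',j)\in P}\bar c_{j',j}.$$
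Let $\bar C(j)$ be the same maximum over paths ending at $j$, with every edge charged at the slowest communication speed in the system. Then $C\le\max_j\bar C(j)$ for any choice of groups.

Taking the worst path follows [14]. The statement in [20] instead uses a chain traced back through last-finishing predecessors, and charges each edge from the sender's actual machine. That choice of chain does not suffice in general. Take two identical machines with all communication speeds 1. Let tasks $a,b$ of sizes $1,2$ precede a task $c$, and let only $(a,c)$ carry data. GETF's traced chain $b,c$ has no communication, yet every schedule pays the arbitrarily large delay on $(a,c)$.

Throughout,
$$q=\big\lceil\log_2(65\lceil\log_2m\rceil)\big\rceil=\Theta(\log\log m).$$
Our algorithms always meet their stated bounds, and their running time is polynomial in expectation. As is customary, we treat real arithmetic and uniform and Gaussian samples as exact.

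## 3 Cluster-and-Shift (CAS) Scheduling

CAS starts from a timetable that respects the delays but ignores machine capacity. It then postpones tasks by a monotone amount, which cannot violate a delay. The postponements are chosen so that almost all the work fits on the machines.

> **Algorithm 1 (CAS).** *Input:* a feasible solution of relaxation (1) below, with all $z_j\le T$.
> 1. Assign tasks to groups and compute earliest start times (Section 3.2).
> 2. Split the tasks recursively into clusters, to depth $q$.
> 3. Shift each cluster by an independent random amount.
> 4. Place tasks on machines at random, close to their shifted times.
> 5. Run the timetable, pausing whenever an unplaced task finds no free machine.
> 6. If the total pause is too long, return to line 2.

Lines 2–6 are specified alongside their analysis in Section 5.1.

### 3.1 A Relaxation

Let $K=\lceil\log_2s(M)\rceil$, so that $1\le K\le\lceil\log_2m\rceil$. The groups are
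$$M_k=\{i:\ 2^{k-1}<s_1+\dots+s_i\le2^k\},\qquad k=0,\dots,K.$$
They are nonempty, and $M_0=\{1\}$. Write $S_k=s(M_k)$, and let $\underline s_k$ be the slowest speed in $M_k$.

For $k<K$ we have $S_k\ge2^{k-2}$. Indeed, when $k\ge1$, the group together with the next machine has speed more than $2^{k-1}$, and that machine has speed at most $S_k$.

Add a dummy task $o$ that precedes all others. The variables are assignments $x_{i,j}\ge0$, times $z_j$, and a metric $\rho$ on $V\cup\{o\}$ of *negative type*, meaning that $\sqrt\rho$ is Euclidean. Put
$$\bar p_j=\sum_i\frac{x_{i,j}w_j}{s_i},\qquad y_{j,k}=\sum_{i\in M_0\cup\dots\cup M_k}x_{i,j},\qquad \bar p_o=z_o=0 .$$
With $j\in V$ and $v\in V\cup\{o\}$, the constraints are
$$
\begin{aligned}
\textstyle\sum_ix_{i,j}&=1&&\text{for all }j,&&\text{(1a)}\\
\rho(v,j)&\ge4(\bar p_v+\bar p_j)&&\text{for }v\ne j,&&\text{(1b)}\\
\rho(v,j)&\le z_j-z_v&&\text{for }v\prec j,&&\text{(1c)}\\
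\textstyle\sum_{j\ne v}w_j\big(y_{j,k}-\frac{\rho(v,j)}{4r}\big)^+&\le2^kr&&\text{for all }v,\ k,\ r\in2^{\mathbb Z}.&&\text{(1d)}
\end{aligned}
$$
Constraint (1d) is automatic for $r\le\min_jw_j$ and for $r\ge\sum_jw_j$. So (1) is a semidefinite program of polynomial size. It has strictly feasible points, and we can minimize $\max_jz_j$ or $\sum_j\omega_jz_j$ within a factor 2 in polynomial time.

Every zero-delay schedule *induces* a feasible solution with $z_j\le16C_j$. Let $x$ be its assignment, let $z_j$ be 16 times the midpoint of the execution of $j$, and set
$$\rho(v,j)=\tfrac12|z_v-z_j|+4(\bar p_v+\bar p_j)\qquad(v\ne j).$$
This is a line metric plus a star metric, so it embeds in $\ell_1$ and has negative type. Constraint (1c) holds because $v\prec j$ implies $z_j-z_v\ge8(\bar p_v+\bar p_j)$. A task that contributes to (1d) runs on $M_0\cup\dots\cup M_k$, entirely within $r/2$ of time $z_v/16$. These machines have total speed at most $2^k$, which proves (1d).

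### 3.2 A Group Assignment Rule

Fix a feasible solution with all $z_j\le T$. For each task, let $k'$ be the least index with $y_{j,k'}\ge1/2$. Assign $j$ to group $k(j)=\max(k'-1,0)$, which is less than $K$. Define its *duration* and *load* by
$$p_j=2w_j/\underline s_{k(j)},\qquad \mu_j=w_j/S_{k(j)},$$
and put $p_o=0$. Let $\mu(A)$ be the total load of a set $A$, and $\mu_k(A)$ the load of its tasks in group $k$.

At least half of $j$ is fractionally assigned to speeds at most $\underline s_{k(j)}$. Hence $p_j\le4\bar p_j$, and
$$\rho(v,j)\ge p_v+p_j\qquad(v\ne j).\tag{2}$$
By (1c), every chain therefore has total duration at most $T$. We also have
$$\mu_k(\{j:\rho(v,j)\le r\})\le65r\qquad\text{whenever }r\ge p_v,\ r>0.\tag{3}$$
To see this, round $r$ up to a power of two and apply (1d) with index $k+1$. Each task $j\ne v$ counted in (3) has coefficient at least $1/4$. These tasks thus have total size at most $2^{k+4}r\le64rS_k$. Task $v$ adds load at most $p_v$.

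Taking $v=o$ gives $\mu_k(V)\le65T$, and hence $\sum_jw_j\le65T\,s(M)$.

Next, remove a chain of maximum total size from $V$, and repeat this $m$ times. We *move* all tasks that remain to group $k^*=\max(K-2,0)$ and recompute their durations and loads. From now on, (2) and (3) are used only for unmoved tasks.

We have $S_{k^*}\ge s(M)/16$, so the moved tasks have load at most $1040T$. We also have $\underline s_{k^*}\ge s(M)/(8m)$. This is clear for $K=1$, and for $K\ge2$ it follows from $S_{K-1}\ge s(M)/8$. A chain of moved tasks has size at most $\sum_jw_j/m$, so its duration is at most $1040T$.

Finally, set $d_j=0$ for sources, and otherwise
$$d_j=\max_{(j',j)\in E}\,(d_{j'}+p_{j'}+\bar c_{j',j}).$$
Then $d$ increases strictly along chains, and
$$d_j+p_j\le1041T+C.\tag{4}$$

### 3.3 A Comparison of CAS and GETF

The analysis of GETF allows the groups to work one at a time, so it pays the sum of their loads. CAS arranges for them to work simultaneously. It pays the sum only for a set of leftover tasks, of expected load $O(q)T$.

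Communication enters CAS only through $d$. The construction adds to $d$ and never multiplies it, so $C$ keeps coefficient one.

## 4 Results

### 4.1 Makespan

**Theorem 4.1.** *Given a zero-delay schedule of makespan $T_0$, CAS computes in expected polynomial time a feasible schedule with*
$$C_{\max}\le O\big((\log\log m)^3\big)\,T_0+C .$$
*In particular, such a schedule exists with $T_0=\mathrm{OPT}^{(i)}$.*

Thus any approximation algorithm for $Q|prec|C_{\max}$ yields a communication-aware one. Rounding the relaxation directly gives the following.

**Theorem 4.2.** *Given only the instance, CAS computes in expected polynomial time a feasible schedule with*
$$C_{\max}\le O\big(\sqrt{\log m}\,(\log\log m)^3\big)\,\mathrm{OPT}^{(i)}+C .$$

The factor in Theorem 4.1 is optimal apart from its exponent.

**Proposition 4.3.** *For infinitely many $m$ there is an instance in which every feasible schedule has*
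$$C_{\max}\ge\Omega(\log\log m)\,\mathrm{OPT}^{(i)}+\max_j\bar C(j).$$
*All communication speeds between distinct machines equal 1. Communication within a machine may have speed 1 or be free.*

### 4.2 Total Weighted Completion Time

**Theorem 4.4.** *One can compute in expected polynomial time a feasible schedule with*
$$\sum_j\omega_jC_j\le O\big(\sqrt{\log m}\,(\log\log m)^3\big)\,\mathrm{wOPT}^{(i)}+12\sum_j\omega_j\bar C(j).$$

The corresponding bound in [20] is stated with coefficient one on the communication term. That is impossible when communication within a machine takes time.

To see why, let all communication speeds be 1, and let all machines but one be uselessly slow. Take a path of negligible tasks with $N$ unit delays, with weight 1 on its last task only. Add an independent task of size 2 and weight $2/N$. Then $\sum_j\omega_j\bar C(j)=N$, and $\mathrm{wOPT}^{(i)}=O(1/N)$. The large task either waits for the path or lengthens it, so every schedule costs at least $N+1$.

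## 5 Proofs

The three upper bounds follow from one rounding statement. In Sections 5.1–5.3, the letters $i,j,v$ all denote tasks.

### 5.1 A Rounding Principle

A *two-phase partition* of a set of tasks gives each part a label 0 or 1. Whenever $i\prec j$ lie in different parts, the part of $i$ must have label 0 and the part of $j$ label 1.

An *$r$-strip* is a set $Y$ of tasks with four properties:

- it is a union of at most $m$ chains;
- $z$ varies by at most $4r$ on it;
- comparable tasks of $Y$ are at $\rho$-distance at most $r$;
- every task of $Y$ is comparable to another task of $Y$.

Fix $\theta_0\ge1$ and $c_0=2^{57}$. For a partition of $Y$ into parts $Q$, and nonnegative weights $\nu\ne0$ on $Y$, define
$$\|\nu\|=\max_{i\in Y}\sum_{j\in Y}\nu_je^{-\rho(i,j)/(\theta_0r)},\qquad
\zeta(\nu)=\frac{\big(\max_Q\nu(Q)-2^{-12}\nu(Y)\big)^+}{c_0\|\nu\|}.$$
A solution of (1) is *$\theta_0$-splittable* if, for every $r$-strip, we can sample in expected polynomial time a two-phase partition such that $\mathbb E\,e^{\zeta(\nu)}\le2$ for every $\nu$.

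**Theorem 5.1 (Rounding Principle).** *Suppose a solution of (1) has all $z_j\le T$ and is $\theta_0$-splittable, where $1\le\theta_0=O(\sqrt{\log m})$. Then CAS computes in expected polynomial time a feasible schedule with*
$$C_{\max}\le O(\theta_0q^3)\,T+C.$$

We will twice need the following way of making two-phase partitions.

**Lemma 5.2.** *Let $f:Y\to\mathbb R$ differ by at most $\sigma$ on comparable tasks. Then $Y$ has a two-phase partition in which each part is mapped into an interval $[a\sigma,(a+3)\sigma)$ with $a\in\mathbb Z$.*

*Proof.* For each integer $b$, take the tasks with $f\in[3b\sigma,(3b+1)\sigma)$ together with their predecessors in $Y$, and label this part 0. Its values lie in $[(3b-1)\sigma,(3b+2)\sigma)$. So these parts are disjoint and closed under predecessors.

Split the other tasks according to the intervals $[(3b+1)\sigma,(3b+3)\sigma)$, and label those parts 1. Tasks in different parts of label 1 differ by more than $\sigma$, so they are incomparable. ∎

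**Proof of Theorem 5.1.** Set
$$\gamma=2^{-14}/c_0,\qquad\theta=\theta_0/\gamma,\qquad\lambda=16q,\qquad L=c_1\theta q^2,$$
where $c_1$ is a sufficiently large absolute constant.

A task is a *core* task if it was not moved and its group has $S_k\ge L$. The core is covered by $m$ chains and has load at most $65KT\le2^qT$. Each core task has $\mu_j\le p_j/L$. Only $O(\log L)=O(q)$ groups have $S_k<L$, so the non-core tasks have load $O(q)T$.

The proof has five steps:

1. Choose a radius around each task within which there is little load.
2. Use these radii to build a tree of clusters.
3. Shift the clusters while preserving monotonicity.
4. Bound the congestion of each group.
5. Place the tasks on machines.

A node of the tree is a set $U$ of core tasks with a level $\ell$ and a scale $\delta$. It is a leaf if $\ell=0$ or $|U|\le1$. Every node with $|U|>1$ will satisfy
$$\mu(U)\le2^\ell\delta,\qquad p_j\le128\delta\quad(j\in U).\tag{5}$$
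The root is the whole core, with $\ell=q$ and $\delta=T$.

*(i) Choose radii.* Fix an internal node $U$. Sort its tasks by $g_j=d_j+\ell Lz_j$. Let $\psi_j$ be $2^{-\ell}$ times the load of the tasks up to and including $j$. Then $\psi$ is monotone and $0<\psi_j\le\delta$.

Suppose $\psi$ varies by at most $xr$ on $A\subseteq U$, and all tasks of $A$ have $p_j\le16\theta r$. The first task of $A$ has load at most $r$, so
$$\mu(A)\le(x+1)2^\ell r.\tag{6}$$

Put $u_j=z_j+\psi_j$ and $\kappa=\gamma2^\ell$. Define the metric
$$D(i,j)=\max\{\rho(i,j)/\theta,\ |\psi_i-\psi_j|\},$$
and let $B(j,t)$ be its open ball in $U$. If $i\prec j$, then both $\rho(i,j)$ and $D(i,j)$ are at most $u_j-u_i$.

**Lemma 5.3.** *One can compute radii $R_j\in[0,\delta]$ such that, for $i,j\in U$:*

- *(a) $|R_i-R_j|\le D(i,j)$;*
- *(b) $\mu(B(j,R_j))\le\kappa R_j$;*
- *(c) $\mu(B(j,t))\ge\kappa(t-R_j)/2$ for $0\le t\le\delta$;*
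- *(d) $p_j\le2\theta R_j$.*

*Proof.* Let $t_v$ minimize $\mu(B(v,t))-\kappa t/2$ over $t\in[0,\delta]$. The minimum is attained at $\delta$ or at a distance from $v$. Set
$$R_j=\max_{v\in U}\,(t_v-D(v,j)).$$
Then (a) is immediate. Also $R_j\ge t_j$, so the minimality of $t_j$ gives (c).

For (b), let $v$ attain the maximum, and put $t'=\max(0,t_v-2R_j)$. The triangle inequality gives $B(j,R_j)\subseteq B(v,t_v)\setminus B(v,t')$. By the minimality of $t_v$, this set has load at most $\kappa(t_v-t')/2\le\kappa R_j$.

For (d), take $t=p_j/\theta$, which is at most $\delta$ by (5). By (2), $B(j,t)=\{j\}$. Since $\mu_j\le\theta t/L\le\kappa t/4$, part (c) gives $R_j\ge t/2$. ∎

*(ii) Build the clusters.* A *window* is an interval $J=[a,a+r)$ with $r\in\{\delta/4,\delta/8,\dots\}$ and $a\in r\mathbb Z$. Process the windows from longest to shortest.

Window $J$ takes every task not yet taken that has $u_j\in J$ and $R_j\ge4r$. It also takes those of their predecessors in $U$ that are not yet taken and have $u$-value in $J$. By Lemma 5.3(d), all tasks are taken after polynomially many lengths.

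Let $r_j$ be the length of the window that takes $j$. Then
$$3r_j\le R_j<8r_j,\qquad p_j\le16\theta r_j.\tag{7}$$
The lower bound follows from Lemma 5.3(a). The upper bound holds because either $r_j=\delta/4$, or the window of twice the length did not take $j$. The last inequality follows from Lemma 5.3(d).

Suppose $i\prec j$ are taken by different windows $J=[a,a+r)$ and $J'=[a',a'+r')$. We claim that
$$a-r/8\le a'-r'/4.\tag{8}$$

- The case $J\subsetneq J'$ cannot occur, since $J'$ would have taken $i$.
- If $J'\subsetneq J$, then $a'\ge a$ and $r'\le r/2$, which gives (8).
- If the windows are disjoint and $r'\le4r$, then $a'\ge a+r$ gives (8).
- If they are disjoint and $r'\ge8r$, then $u_j-u_i\ge R_j-R_i\ge2r'$. Hence $a'-a\ge r'$, which gives (8).

Now consider the tasks taken by one window of length $r$. Comparable ones are within $r$ of each other in both $\rho$ and $\psi$. Apply Lemma 5.2 with $f=\psi$ and $\sigma=r$.

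In each resulting part, a task comparable to no other task of the part becomes a singleton child of $U$. The rest of the part, if nonempty, is an $r$-strip $Y$, because $z=u-\psi$.

By (6), $\mu(Y)\le4\cdot2^\ell r$. Fix $i\in Y$. The tasks $j\in Y$ with $\rho(i,j)<3\theta r$ lie in $B(i,R_i)$, so their load is at most $8\kappa r$. For the others, $e^{-\rho(i,j)/(\theta_0r)}\le e^{-3/\gamma}\le\gamma$. Hence $\|\mu\|\le12\gamma2^\ell r$ on $Y$.

Sample partitions of $Y$ until $\zeta(\mu)\le2$. By Markov's inequality, each attempt succeeds with probability at least $1/2$. The accepted partition therefore satisfies
$$\mathbb E\,e^{\zeta(\nu)}\le4\qquad\text{for every }\nu.\tag{9}$$
Its parts become the other children of $U$.

A child $Q$ from a window of length $r_Q=r$ has level $\ell-1$ and scale $r/128$. If $Q$ comes from a strip, its tasks have $p_j\le r$ by (2), and
$$\mu(Q)\le(2^{-10}+24c_0\gamma)\,2^\ell r\le2^{\ell-1}\cdot r/128 .$$
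So (5) is preserved.

Give each child a phase $h_Q\in\{0,1,2,3\}$, equal to twice its label in the first partition plus its label in the second. Isolated tasks get second label 0. Within a window, precedence between different children always leads to a higher phase.

*(iii) Shift the clusters.* For every node we define $\eta^U:U\to[0,2L\delta]$ such that $\ell Lz+\eta^U$ is monotone on $U$. The node's *timetable* is
$$\tau^U=d+\ell Lz+\eta^U .$$
In a timetable $\tau$, task $j$ has the interval $I_j=[\tau_j,\tau_j+p_j)$. The *usage* of a set of tasks at time $t$ is the sum of $\mu_j/p_j$ over its tasks with $t\in I_j$. The integral of the usage equals the load of the set.

For a singleton leaf, put $\eta^U=0$. For any other leaf, $\ell=0$, and we process the tasks in order of $d_j$. Let $\eta^U_j$ be the least value, no smaller than the previous one (initially 0), such that earlier tasks of $j$'s group have usage at most $1/(2\lambda)$ at time $d_j+\eta^U_j$.

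The time intervals skipped in this process are disjoint, and the total usage exceeds $1/(2\lambda)$ on them. So $\eta^U\le2\lambda\mu(U)\le2L\delta$. Since $\mu_j/p_j\le1/(2\lambda)$, each group has usage at most $1/\lambda$ in every leaf.

For an internal node, draw $\xi_Q$ uniformly from $[0,Lr_Q/64]$, independently for each child. If $j\in Q$ and $Q$ comes from the window $[a,a+r)$, set
$$b_j=L\Big(a-\frac r4+\frac{h_Qr}{32}\Big)+\xi_Q+\eta^Q_j,\qquad \eta^U_j=b_j-Lz_j+L\delta .$$
We have $0\le\xi_Q+\eta^Q_j\le Lr/32$. Thus the four phases occupy the four consecutive quarters of $[L(a-r/4),L(a-r/8)]$. Together with (8), this gives $b_i\le b_j$ whenever $i\prec j$ lie in different children.

It follows that
$$\ell Lz+\eta^U=(\ell-1)Lz+b+L\delta$$
is monotone across children. Inside a child it is monotone by induction. Moreover, $\tau^U$ restricted to $Q$ equals $\tau^Q+\xi_Q$ plus a fixed constant.

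Since $L(u_j-5r_j/4)\le b_j\le Lu_j$, we have $\eta^U_j\in[0,2L\delta]$, as required. Put $\bar\tau_j=g_j+L\psi_j+L\delta$. In the timetable $\tau^U$,
$$I_j\subseteq[\bar\tau_j-2Lr_j,\ \bar\tau_j+2Lr_j],\qquad|\bar\tau_i-\bar\tau_j|\ge L|\psi_i-\psi_j|.\tag{10}$$
The inclusion uses (7). The inequality holds because $g$ and $\psi$ are sorted in the same order.

At the root we obtain a monotone function $\phi=qLz+\eta$ with values in $[0,(q+2)LT]$. For a non-core task, let $\phi_j$ be the maximum over its core predecessors, or 0 if it has none. Then $\phi$ is monotone on $V$. Put $\tau=d+\phi$.

*(iv) Bound the congestion.* Fix a group $k$, and let $c_2=2^{15}/\gamma$. For an internal node, define
$$\Lambda_U=\frac{\mu_k(U)}{\theta\delta},\qquad\chi_U=\frac{256\lambda c_2\theta(1+\Lambda_U)}{L}.$$

**Lemma 5.4.** *Let $A\subseteq U$ consist of tasks with $r_j\le r$, and let $\psi$ vary by at most $20r$ on $A$. If $16r\le\delta$, then $\mu_k(A)\le c_2\theta r$. In all cases, $\mu_k(A)\le c_2\theta(1+\Lambda_U)r$.*

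*Proof.* If $16r>\delta$, then $\mu_k(U)\le16\theta\Lambda_Ur$, and we are done.

Otherwise, choose a maximal set of centers in $A$ at pairwise $D$-distance at least $32r$. Their balls of radius $16r$ are disjoint. Each has load at least $4\kappa r$, by Lemma 5.3(c) and (7).

On the union of these balls, $\psi$ varies by at most $52r$. All durations there are at most $16\theta r$, by (2) and (7). So (6) shows that there are at most $53/(4\gamma)$ centers.

Every task of $A$ is within $\rho$-distance $32\theta r$ of a center. By (3), each center accounts for group-$k$ load at most $65\cdot32\theta r$. Multiplying gives the bound. ∎

Call a core task $j$ of group $k$ *kept* if the sum of $\chi_U$ over the internal nodes containing $j$ is at most $1/2$. This depends on the tree but not on the shifts.

**Lemma 5.5.** *Each core task is kept with probability at least $1-2^{-q}$.*

*Proof.* Consider an $r$-strip $Y$ of a node $U$, with $j\in Y$. All durations in $Y$ are at most $r$, so (3) gives
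$$c_0\|\mu_k\|\le c_0\sum_{n\ge0}e^{-n}\cdot65(n+1)\theta_0r\le\theta r .$$
Let $Q$ be the child containing $j$, and write $\zeta=\zeta(\mu_k)$. Then $\mu_k(Q)\le2^{-12}\mu_k(U)+\zeta\theta r$.

Use this bound when $16r>\delta$, and Lemma 5.4 otherwise. Dividing by $\theta r/128$ shows that, if $Q$ is internal,
$$\Lambda_Q\le\Lambda_U/2+128(c_2+\zeta).$$

The root has $\Lambda\le65/\theta\le1$, and the path to $j$ has at most $q$ internal nodes. Summing along this path gives $\sum(1+\Lambda_U)=O(q+\sum\zeta)$.

Applying (9) conditionally at each level gives $\mathbb E\,e^{\sum\zeta}\le4^q$. Thus $\sum\zeta\le3q$ except with probability at most $(4e^{-3})^q\le2^{-q}$. When $\sum\zeta\le3q$, we have $\sum\chi_U=O(\theta q^2/L)$, which is at most $1/2$ for large $c_1$. ∎

Now fix the tree. Let $N_U(t)$ be the usage of the kept group-$k$ tasks of $U$ in $\tau^U$. Taking expectations over the shifts, define
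$$\Psi_U=\mathbb E\int\big(e^{\lambda N_U(t)}-1\big)\,dt .$$

**Lemma 5.6.** *Every node satisfies $\Psi_U\le4\lambda\mu_k(U)$.*

*Proof.* We prove by induction from the leaves that
$$\Psi_U\le2\lambda\sum_j\mu_j\prod_{U'}(1-\chi_{U'})^{-1}.\tag{11}$$
The sum is over the kept group-$k$ tasks of $U$. The product is over the internal nodes on the path from $U$ down to $j$. Each product is at most 2 because $j$ is kept, so (11) implies the lemma.

In a leaf, $\lambda N_U\le1$, so $e^{\lambda N_U}-1\le2\lambda N_U$ and (11) holds.

Let $U$ be internal. We may assume that it contains a kept task of group $k$, so $\chi_U\le1/2$. For a child $Q$, let $N'_Q$ be its contribution to $N_U$, and put $F_Q(t)=\mathbb E\,e^{\lambda N'_Q(t)}-1$. The contributions are independent, and $\xi_Q$ is uniform. Therefore
$$\Psi_U=\int\Big(\prod_Q(1+F_Q)-1\Big),\qquad\int F_Q=\Psi_Q,\qquad\sup F_Q\le\frac{64\Psi_Q}{Lr_Q}.$$

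Order the children by nonincreasing $r_Q$. Write $Q\to Q'$ if $Q'$ comes later and $F_QF_{Q'}$ is not identically zero. In that case, (10) gives a task of $Q$ and a task of $Q'$ whose $\psi$-values differ by at most $4r_Q$.

On each of these children, $\psi$ varies by less than $3r_Q$. So Lemma 5.4 applies, with $r=r_Q$, to the union of all $Q'$ with $Q\to Q'$. Using $\Psi_{Q'}\le4\lambda\mu_k(Q')$, we obtain
$$\sup F_Q\cdot\sum_{Q':\,Q\to Q'}\Psi_{Q'}\le\chi_U\Psi_Q.\tag{12}$$

Expand the product in $\Psi_U$. A nonzero term with $n$ factors corresponds to a sequence $Q_1\to\dots\to Q_n$. Its integral is at most
$$\sup F_{Q_1}\cdots\sup F_{Q_{n-1}}\cdot\Psi_{Q_n}.$$
Sum over $Q_n$, then over $Q_{n-1}$, and so on, using (12) each time. This gives
$$\Psi_U\le\sum_{n\ge1}\chi_U^{n-1}\sum_Q\Psi_Q=(1-\chi_U)^{-1}\sum_Q\Psi_Q,$$
which proves (11). ∎

*(v) Place the tasks.* In a group with $S_k<L$, all machines are *queue machines*.

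In any other group, cut the machines, in order of speed, into blocks of $q$; the last block may be shorter. The full odd-numbered blocks are *teams*. The machines of the even-numbered blocks are queue machines. Let $\underline s(B)$ be the slowest speed in team $B$.

No machine is faster than a machine of an earlier block. Hence both $\sum_Bq\,\underline s(B)$ and the total speed of the queue machines are at least $(S_k-q)/2\ge S_k/4$.

Each kept task $j$ independently chooses a team $B$ of its group, with probability proportional to $\underline s(B)$. It also chooses a *nominal start* $t^0_j$ uniformly from $[\tau_j,\tau_j+p_j/2)$. It requests the interval
$$[t^0_j,\ t^0_j+w_j/\underline s(B))\subseteq I_j .$$
The task *fails* if at least $q$ other requests to $B$ contain $t^0_j$.

At most $q$ successful requests to a team share a point, since otherwise the last of them to start would have failed. So they can be assigned greedily to the team's $q$ machines without overlap.

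Condition on $\tau$, and let $N(t)$ be the usage of the kept tasks of group $k$. Task $i$ requests a given team at time $t$ with probability at most $8q\mu_i/p_i$, and only if $t\in I_i$. By independence and a union bound over sets of $q$ tasks, a task with nominal start $t$ fails with probability at most $(8qN(t))^q/q!$.

The expected failed load of the group is therefore at most
$$2\int N\,\frac{(8qN)^q}{q!}
=\frac{2(q+1)}{2^q\lambda}\int\frac{(\lambda N)^{q+1}}{(q+1)!}
\le\frac{2(q+1)}{2^q\lambda}\int\big(e^{\lambda N}-1\big).$$
By Lemma 5.6, the expected failed load over all groups is at most $8(q+1)T$.

Call a task *queued* if it is non-core, is not kept, or has failed. Reset its nominal start to $\tau_j$. By the last estimate and Lemma 5.5, the queued tasks have expected load $O(q)T$.

Process all tasks in order of nominal start. Start $j$ at $t^0_j+\pi$, where $\pi$ is the pause accumulated so far, initially 0. A successful task uses its assigned machine. Before starting a queued task, increase $\pi$ just enough for a queue machine of its group to be free, and use that machine.

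Pauses only widen the gaps between nominal starts, so successful tasks still do not overlap. Every task $i$ runs for at most $p_i/2$. For an edge $(i,j)$, monotonicity of $\phi$ gives
$$t^0_j\ge\tau_j\ge\tau_i+p_i+\bar c_{i,j}\ge t^0_i+p_i/2+\bar c_{i,j}.$$
So the schedule is feasible.

During a pause, all queue machines of some group are busy with queued tasks. The total pause is thus at most four times the queued load, which is $O(q)T$ in expectation. Repeat the construction until the pause is at most twice this bound. This takes at most two attempts in expectation. By (4),
$$C_{\max}\le1041T+C+(q+2)LT+O(q)T=O(\theta_0q^3)\,T+C .$$
The tree has $O(q|V|)$ nodes, so the expected running time is polynomial. ∎

### 5.2 Proof of Theorem 4.1

Take the solution induced by the given schedule, with $T=16T_0$. We show that it is 4-splittable.

Every task $j$ of an $r$-strip $Y$ is within distance $r$ of another task, so $4\bar p_j\le r$. Since $z$ varies by at most $4r$ on $Y$, the strip has $\rho$-diameter at most $4r$. With $\theta_0=4$, this gives $\nu(Y)\le e\|\nu\|$ for every $\nu$.

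The partition with a single part therefore has $\zeta(\nu)\le e/c_0<\ln2$. Theorem 5.1 completes the proof. ∎

### 5.3 Proof of Theorem 4.2

Solve (1) to obtain $T\le32\,\mathrm{OPT}^{(i)}$. By Theorem 5.1, it suffices to prove the next lemma.

**Lemma 5.7.** *Every feasible solution of (1) is $O(\sqrt{\log m})$-splittable.*

We use three standard facts about a standard Gaussian vector $\mathbf g$ [5].

- For at most $m$ unit vectors $\mathbf v_x$, we have $\mathbb E\max_x|\langle\mathbf g,\mathbf v_x\rangle|\le\sqrt{2\ln(2m)}$.
- For Lipschitz $F$, we have $\operatorname{Var}F(\mathbf g)\le\mathbb E|\nabla F(\mathbf g)|^2$.
- For $\mathcal L$-Lipschitz $F$ and real $t$, we have $\mathbb E\,e^{t(F-\mathbb EF)}\le e^{t^2\mathcal L^2/2}$.

*Proof.* Let $Y$ be an $r$-strip, and set
$$\sigma=2^{-16},\qquad\beta=4\sigma^{-4}\sqrt{2\ln(2m)},\qquad\theta_0=3\beta/\sigma,\qquad\bar\rho=\rho/(\theta_0r).$$
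The set $Z$ of minimal tasks of $Y$ has at most $m$ elements. For each $j\in Y$, choose $\hat\jmath\in Z$ equal to or preceding $j$. Then $\rho(j,\hat\jmath)\le r$.

*The partition.* Since $\sqrt{\bar\rho}$ is Euclidean, $e^{-\bar\rho}$ is a Gaussian kernel and hence positive semidefinite. Choose unit vectors $\mathbf v_x$, for $x\in Z$, with $\langle\mathbf v_x,\mathbf v_y\rangle=e^{-\bar\rho(x,y)}$. They satisfy $|\mathbf v_x-\mathbf v_y|^2\le2\bar\rho(x,y)$.

Put $G_x=\langle\mathbf g,\mathbf v_x\rangle$ and $X=\max_x|G_x|$, and define
$$f_x=\tfrac12\max_{y\in Z}\big(G_y-\beta\bar\rho(x,y)\big)+\tfrac12\min_{y\in Z}\big(G_y+\beta\bar\rho(x,y)\big).$$
By the triangle inequality, $f$ is $\beta$-Lipschitz with respect to $\bar\rho$. So $j\mapsto f_{\hat\jmath}$ differs by at most $3\beta/\theta_0=\sigma$ on comparable tasks.

Let $\Omega=\{\mathbf g:X\le\beta/2\}$. This set is convex. Since $\mathbb EX\le\beta\sigma^4/4$, it has probability at least $1-\sigma$. We sample $\mathbf g$ conditioned on $\Omega$ and apply Lemma 5.2 to $j\mapsto f_{\hat\jmath}$. Expectations below are unconditioned unless indicated.

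*The function $f$ is close to $G$.* Any optimizer $y$ in either half of $f_x$ does at least as well as $y=x$. Hence
$$\bar\rho(x,y)\le2X/\beta.\tag{13}$$
Let $A_x(\mathbf g)=\max_y(G_y-G_x-\beta\bar\rho(x,y))$. Almost everywhere, its gradient is $\mathbf v_y-\mathbf v_x$ for the optimizer $y$. So
$$\operatorname{Var}A_x\le4\,\mathbb EX/\beta\le\sigma^4 .$$
Now $f_x-G_x=\frac12\big(A_x(\mathbf g)-A_x(-\mathbf g)\big)$, and the two terms have the same distribution. It follows that $\mathbb E|f_x-G_x|\le\sigma^2$.

*The parts are light.* For $a=0,\dots,1/\sigma-1$, define
$$\Theta_a(t)=\Big(1-\sigma^{-1}\operatorname{dist}\big(t,\ [a\sigma,(a+3)\sigma]+\mathbb Z\big)\Big)^+,\qquad
\Phi_a(\mathbf g)=\sum_{j\in Y}\nu_j\,\Theta_a(f_{\hat\jmath}).$$
Every part $Q$ has $\nu(Q)\le\max_a\Phi_a$.

A standard normal variable reduced modulo 1 has density at most $1+1/\sqrt{2\pi}<1.4$. Thus $\mathbb E\,\Theta_a(G_x)\le7\sigma$. Since $\Theta_a$ is $\sigma^{-1}$-Lipschitz, we get $\mathbb E\,\Phi_a\le8\sigma\nu(Y)$.

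The function $\Phi_a$ is piecewise linear. On $\Omega$, (13) shows that the gradient of $f_{\hat\jmath}$ is an average of two vectors $\mathbf v_y$ with $\bar\rho(j,y)\le2$. So almost everywhere on $\Omega$,
$$0\le\langle\nabla f_{\hat\imath},\nabla f_{\hat\jmath}\rangle\le e^{4-\bar\rho(i,j)},
\qquad
|\nabla\Phi_a|^2\le e^4\sigma^{-2}\|\nu\|\,\nu(Y)=:\mathcal L^2 .$$
As $\Omega$ is convex, $\Phi_a$ is $\mathcal L$-Lipschitz on it. Extend it from $\Omega$ to an $\mathcal L$-Lipschitz function $\tilde\Phi_a$ on the whole space, with values in $[0,\nu(Y)]$. Then $\mathbb E\,\tilde\Phi_a\le9\sigma\nu(Y)$.

Take $t=2\sigma^3/(e^4\|\nu\|)$, so that $t^2\mathcal L^2/2=t\sigma\nu(Y)$. Gaussian concentration gives
$$\mathbb E\exp\big(t(\tilde\Phi_a-10\sigma\nu(Y))\big)\le1 .$$
Sum over $a$, condition on $\Omega$, and use $10\sigma\le2^{-12}$. We obtain
$$\mathbb E\Big[\exp\Big(t\big(\max_Q\nu(Q)-2^{-12}\nu(Y)\big)^+\Big)\,\Big|\,\Omega\Big]\le1+2/\sigma\le2^{18}.$$
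Finally, $1/(c_0\|\nu\|)\le t/18$. Jensen's inequality gives $\mathbb E[e^{\zeta(\nu)}\mid\Omega]\le2$. ∎

### 5.4 Proof of Proposition 4.3

Without delays, the instance below is a pipeline with $N$ rows. With delays, each layer contains a test for every way of staggering the rows. One of these tests cancels the stagger that the schedule actually uses.

*The instance.* A *pattern* is a nondecreasing sequence $(a_1,\dots,a_N)$ of multiples of $1/8$ in $[0,N]$. There are $\binom{9N}{N}\le2^{9N}$ patterns. Create one *type* for each pair consisting of a layer $\ell\in\{1,\dots,N\}$ and a pattern. Number the types $k=1,2,\dots$.

Let $\Xi=16N^3$. Type $k$ has $\Xi^{2k}$ machines of speed $\Xi^{-k}$. There is one further machine, of speed 1. Thus $\log\log m=O(N)$.

For $1\le v\le N$ and $0\le\ell\le N$, there is a *checkpoint* task $(v,\ell)$ of size $1/N^2$. An edge with no data leads from $(v,\ell)$ to $(v+1,\ell)$ when $v<N$.

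Consider a type $k$ with layer $\ell$ and pattern $a$. For each $v$, it has a *bundle* of $\Xi^{2k}$ tasks of size $\Xi^{-k}/N$. Each task of the bundle receives $N-a_v$ units of data from $(v,\ell-1)$ and sends $a_v$ units to $(v,\ell)$. Crossing a layer therefore costs $N$, and $\max_j\bar C(j)=N^2$.

*Without delays.* Divide time into slots of length $1/N$. Run $(v,\ell)$ on the fastest machine in slot $2(v+\ell)$. At most $N$ checkpoints share a slot, and they are incomparable. Run each bundle leading into $(v,\ell)$ on the machines of its own type, in the preceding slot. This shows $\mathrm{OPT}^{(i)}\le5$.

*With delays.* Consider a feasible schedule. We may assume that its length is at most $N^2+N\le2N^2$. A task of type $k$ then cannot use a slower machine, where it would take time at least $16N^2$.

The faster machines have total speed at most $2\Xi^{k-1}$. In time $2N^2$ they can process at most a quarter of a bundle. The same holds for any two machines of type $k$. So at least half of each bundle runs on machines of type $k$ that host neither of its two checkpoints. Call these tasks *regular*. They pay both of their delays.

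Let $x_{v,\ell}$ be the completion time of $(v,\ell)$ minus $\ell N$. It is nondecreasing in both indices and lies in $[0,N]$. Fix a layer $\ell$, and consider its type with pattern
$$a_v=\lfloor8x_{v,\ell-1}\rfloor/8 .$$
No regular task of this type starts before time $\ell N$.

Let the last regular task of its $v$-th bundle finish at time $\ell N+e_v$. The regular tasks of one bundle need at least $1/(2N)$ units of time from all the machines of the type together. So the $i$-th smallest $e_v$ is at least $i/(2N)$, and the average of the $e_v$ is at least $1/4$. Moreover,
$$x_{v,\ell}\ge e_v+a_v\ge x_{v,\ell-1}+e_v-1/8 .$$

The average of $x_{v,\ell}$ over $v$ thus grows by at least $1/8$ per layer. Hence
$$C_{\max}\ge N^2+N/8\ge\max_j\bar C(j)+(N/40)\,\mathrm{OPT}^{(i)} .$$
Since $N=\Omega(\log\log m)$, the proposition follows. ∎

### 5.5 Proof of Theorem 4.4

We use the usual geometric grouping by completion time, as in [8]. Solve (1) to obtain $\sum_j\omega_jz_j\le32\,\mathrm{wOPT}^{(i)}$. Let $\alpha=O(\sqrt{\log m}\,q^3)$ be such that Theorem 5.1 and Lemma 5.7 give makespan at most $\alpha T+C$.

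The function $Z_j=\alpha z_j+\bar C(j)$ is monotone. For each integer $a$, let
$$V_a=\{j:\ 2^{a-1}<Z_j\le2^a\}.$$
The solution restricted to $V_a\cup\{o\}$ is feasible for the subgraph induced by $V_a$, with $T=2^a/\alpha$. That subgraph has $C\le2^a$, so CAS schedules it in time at most $2\cdot2^a$.

Run this schedule inside $[4\cdot2^a,\ 6\cdot2^a]$. All earlier classes finish by time $3\cdot2^a$, and every edge entering $V_a$ has delay at most $2^a$. The combined schedule is therefore feasible.

Each $j\in V_a$ has $C_j\le6\cdot2^a\le12Z_j$. Multiplying by $\omega_j$ and summing completes the proof. ∎

## 6 Concluding Remarks

Once the communication of one worst-case path is paid for, delays on related machines cost a factor between $\Omega(\log\log m)$ and $O((\log\log m)^3)$ in the worst case. The exact exponent is open. The additional factor $\sqrt{\log m}$ in Theorem 4.2 comes entirely from Lemma 5.7, which does not involve the delays.

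The constants in our analysis are very large, so the improvement over GETF is asymptotic. CAS also needs the delays in advance. It would be useful to know whether a simpler rule, or one that learns the delays as it runs, can give similar guarantees.

## References

1. S. Arora, J. R. Lee, A. Naor. Euclidean distortion and the sparsest cut. *J. Amer. Math. Soc.* 21, 2008.
2. S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM* 56, 2009.
3. B. Barak, D. Steurer. *Proofs, beliefs, and algorithms through the lens of sum-of-squares.* Lecture notes, 2016.
4. A. Bazzi, A. Norouzi-Fard. Towards tight lower bounds for scheduling problems. *ESA*, 2015.
5. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
6. M. Charikar, M. Hajiaghayi, H. Karloff, S. Rao. $\ell_2^2$ spreading metrics for vertex ordering problems. *Algorithmica* 56, 2010.
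7. C. Chekuri, M. Bender. An efficient approximation algorithm for minimizing makespan on uniformly related machines. *J. Algorithms* 41, 2001.
8. F. Chudak, D. Shmoys. Approximation algorithms for precedence-constrained scheduling problems on parallel machines that run at different speeds. *J. Algorithms* 30, 1999.
9. S. Davies, J. Kulkarni, T. Rothvoss, J. Tarnawski, Y. Zhang. Scheduling with communication delays via LP hierarchies and clustering. *FOCS*, 2020.
10. S. Davies, J. Kulkarni, T. Rothvoss, S. Sandeep, J. Tarnawski, Y. Zhang. On the hardness of scheduling with non-uniform communication delays. *SODA*, 2022.
11. U. Feige, J. R. Lee. An improved approximation ratio for the minimum linear arrangement problem. *Inform. Process. Lett.* 101, 2007.
12. R. L. Graham. Bounds on multiprocessing timing anomalies. *SIAM J. Appl. Math.* 17, 1969.
13. V. Guruswami, X. Ren, S. Tang. Inapproximability of unique-machine precedence scheduling for unit-length jobs. arXiv:2607.26590, 2026.
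14. J.-J. Hwang, Y.-C. Chow, F. Anger, C.-Y. Lee. Scheduling precedence graphs in systems with interprocessor communication times. *SIAM J. Comput.* 18, 1989.
15. F. T. Leighton, B. Maggs, S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica* 14, 1994.
16. S. Li. Scheduling to minimize total weighted completion time via time-indexed linear programming relaxations. *FOCS*, 2017.
17. B. Maiti, R. Rajaraman, D. Stalfa, Z. Svitkina, A. Vijayaraghavan. Scheduling precedence-constrained jobs on related machines with communication delay. *FOCS*, 2020.
18. R. Rajaraman, D. Stalfa, S. Yang. Scheduling under non-uniform job and machine delays. *ICALP*, 2023.
19. D. Shmoys, C. Stein, J. Wein. Improved approximation algorithms for shop scheduling problems. *SIAM J. Comput.* 23, 1994.
20. Y. Su, X. Ren, S. Vardi, A. Wierman. Communication-aware scheduling of precedence-constrained tasks on related machines. arXiv:2004.14639, 2020.
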